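# FLUCTUATIONS AND METASTABILITY OF A SELF-ADAPTIVE METHOD FOR SPLIT COMMON FIXED POINT PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Taiwo, Mewomo and Gibali proved the strong convergence of a regularization scheme with a self-adaptive step size for split common fixed point problems. We determine how uniform this convergence can be. Fix the linear operator $A$, of rank at least two, and a contraction constant in $(0,1)$. Let the two mappings range over the nonexpansive ones, and let the contraction and the starting point vary subject to a normalization. We prove that the iterates have a uniform rate of metastability if and only if $A$ is onto. For $\alpha_n=1/n$ and a constant relaxation parameter, their numbers of $\varepsilon$-fluctuations are uniformly bounded if and only if $AA^*$ is a multiple of the identity, in which case the step size never adapts. For the same parameters, if $AA^*$ is not a finite-rank perturbation of such a multiple, a single problem can exceed any prescribed fluctuation bound. For split feasibility problems with $\alpha_n=1/n$, a uniform fluctuation bound exists exactly when $A$ is onto.

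**Keywords.** Split common fixed point problem; Self-adaptive step size; Fluctuations; Metastability; Lower bounds.

## 1. Introduction

Let $A:H_1\to H_2$ be a bounded linear operator between real Hilbert spaces. For mappings $U:H_1\to H_1$ and $T:H_2\to H_2$, the split common fixed point problem asks for a point of
$$\Omega=\{x\in Fix(U): Ax\in Fix(T)\}. \tag{1.1}$$
When $U$ and $T$ are metric projections, this is the split feasibility problem of Censor and Elfving [1].

In 2009, Censor and Segal [2] solved (1.1) for directed mappings by an iteration whose constant step size depends on $\|A\|$. To avoid this norm, Cui and Wang [3] used the step size
$$\rho_n=\theta\,\frac{\|r_n\|^2}{\|A^*r_n\|^2},\qquad r_n=(I-T)Ax_n,\qquad \theta=\frac{1-\tau}{2}, \tag{1.2}$$
where $0\le\tau<1$, and $\rho_n=0$ if $r_n=0$. Rules of this kind go back to Polyak [4], and López et al. [5] applied one to split feasibility.

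In 2021, Taiwo, Mewomo and Gibali [6] combined (1.2) with the viscosity method of Moudafi [7], in the form studied by Yang and He [8]. Their scheme is
$$\begin{cases} w_n=x_n-\rho_nA^*r_n,\\ z_n=\alpha_nf(x_n)+(1-\alpha_n)w_n,\\ x_{n+1}=(1-\lambda_n)z_n+\lambda_nUz_n,\quad n\ge1.\end{cases} \tag{1.3}$$
They proved strong convergence for demicontractive mappings under a demiclosedness assumption, when $f$ is a contraction with constant $\nu<1/\sqrt2$. Their experiments use $\alpha_n=1/n$ and constant $\lambda_n$.

No uniform rate of convergence can be added to this theorem: take $T=I$, $f\equiv x_1$, and let $U$ be a very slow plane rotation. There are two standard substitutes. One is a uniform bound on the number of $\varepsilon$-fluctuations, as in the mean ergodic theorem [9, 10]. The weaker one is a uniform rate of metastability in the sense of Tao [11]. The two notions are compared in [10, 12]. Uniform rates of metastability for nonexpansive mappings were obtained by Kohlenbach [13] for Halpern's iteration. Körnlein [14], Kohlenbach and Pinto [15], and recently Dumitru and Leuştean [16] treated viscosity and generalized Halpern iterations. These results do not cover the step size (1.2).

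Lower bounds for Polyak's step size concern other questions. He et al. [17] used two-dimensional quadratics to prove that its known convergence rates are tight. Orabona and D'Orazio [18] found cycling and non-convergence when the optimal value is underestimated, which corresponds to an inconsistent problem. All problems below are consistent.

We show that (1.2) can destroy both substitutes, and we identify the operators for which it does so. For normalized problems with $\operatorname{rank}A\ge2$, fixed $\nu\in(0,1)$, $\alpha_n=1/n$ and constant $\lambda_n$, the answer is as follows.

| $U$ and $T$ | $AA^*$ a multiple of $I$ | Any other onto $A$ | $A$ not onto |
|---|---|---|---|
| Nonexpansive | bounded fluctuations | uniformly metastable, unbounded fluctuations | not uniformly metastable |
| Projections | bounded fluctuations | bounded fluctuations | not uniformly metastable |

With a constant step size $\rho\le\|A\|^{-2}$, the fluctuations are bounded for every $A$. Thus the failures in the table are caused by self-adaptation. To our knowledge, neither these failures nor this classification were known.

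Section 2 contains definitions and three tools. The classification for nonexpansive mappings is proved in Section 3. Section 4 treats split feasibility and split variational inequality problems, Section 5 discusses concrete operators, and Section 6 lists what remains open.

## 2. Preliminaries

**Definition 2.1.** A *gap function* is a nondecreasing $\Psi:\mathbb N\to\mathbb R$ with $\Psi(n)\ge n$. For a sequence $x=\{x_n\}$, let $J_\Psi(\varepsilon,x)$ be the supremum of the numbers $N$ for which there are pairs $i_k<j_k$, $1\le k\le N$, with
$$\|x_{j_k}-x_{i_k}\|\ge\varepsilon,\qquad i_{k+1}\ge\Psi(j_k).$$
For $\Psi(n)=n$ we write $J(\varepsilon,x)$; this is the usual number of $\varepsilon$-fluctuations. A family $\mathcal X$ of sequences

(i) has *bounded $\Psi$-fluctuations* if $\sup_{x\in\mathcal X}J_\Psi(\varepsilon,x)<\infty$ for every $\varepsilon>0$;

(ii) has *bounded fluctuations* if (i) holds for $\Psi(n)=n$;

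(iii) is *uniformly metastable* if, for every $\varepsilon>0$ and every $\chi:\mathbb N\to\mathbb N$ with $\chi(n)\ge n$, there is $\Phi$ such that each $x\in\mathcal X$ has an index $n\le\Phi$ with $\|x_i-x_j\|<\varepsilon$ for all $i,j\in[n,\chi(n)]$.

**Remark 2.1.** Property (i) is related to the learnability notion of [12]. It implies (iii). Indeed, if $n_1=1$ and $n_{k+1}=\lceil\Psi(\chi(n_k))\rceil$, then at most $J_\Psi(\varepsilon,x)$ of the intervals $[n_k,\chi(n_k)]$ contain an $\varepsilon$-fluctuation.

In the next two lemmas, $B$ is a closed ball of radius $R=1/(1-\nu)$ in a Hilbert space, and $f:B\to B$ is a $\nu$-contraction. The sets $C(\eta)\subset B$, $\eta>0$, are nonempty, closed, convex and increasing in $\eta$. We denote the fixed point of $P_{C(\eta)}f$ by $y(\eta)$. The characterization of the projection gives $\langle f(y')-y',z-y'\rangle\le0$ for $y'=y(\eta')$ and $z\in C(\eta')$. Consequently,
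$$\langle f(y)-y,z-y\rangle\le 6R\,\|y-y(\eta')\|\qquad(y\in B,\ z\in C(\eta')). \tag{2.1}$$
We also use the standard inequality
$$\|z-y\|^2\le\alpha\nu\|x-y\|^2+(1-\alpha)\|w-y\|^2+2\alpha\langle f(y)-y,z-y\rangle, \tag{2.2}$$
where $z=\alpha f(x)+(1-\alpha)w$ and $0\le\alpha\le1$. It follows from convexity and $\|a+b\|^2\le\|a\|^2+2\langle b,a+b\rangle$, with $b=\alpha(f(y)-y)$.

The first proof freezes the contraction repeatedly, an idea used in [15, 19].

**Lemma 2.1.** *Suppose that $\eta_1'\ge\eta_1\ge\eta_2'\ge\dots\ge\eta_N'\ge\eta_N>0$ and $\|y(\eta_k)-y(\eta_k')\|\ge\varepsilon$ for all $k$. Then $N$ is bounded in terms of $\varepsilon$ and $\nu$.*

*Proof.* Suppose that $y(\cdot)$ stays within distance $d$ of a point $p\in B$ on some interval. With $u=f(p)$, we have $\|y(\eta)-P_{C(\eta)}u\|\le\nu d$ there. For $\eta<\eta'$,
$$\|P_{C(\eta)}u-P_{C(\eta')}u\|^2\le \operatorname{dist}(u,C(\eta))^2-\operatorname{dist}(u,C(\eta'))^2.$$
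Put $t=(1-\nu)d/2$ and split the interval according to the integer part of $\operatorname{dist}(u,C(\eta))^2/t^2$. This gives at most $1+4R^2/t^2$ subintervals. On each, $y(\cdot)$ stays within $\nu d+t=(1+\nu)d/2$ of a point of $B$.

Start with $(0,\infty)$ and $d=R$, and repeat until $d<\varepsilon/2$. The number of resulting intervals is bounded in terms of $\varepsilon$ and $\nu$, and $\eta_k,\eta_k'$ always lie in different intervals. $\square$

**Lemma 2.2.** *Let $K,K_0\ge1$ and $c>0$. Suppose that a sequence $x$ satisfies*
$$\|x_n-y(\eta)\|^2\le K\big[(m/n)^{1-\nu}+n\eta+\|y(\eta)-y(K_0/m)\|\big] \tag{2.3}$$
*for $2\le m\le n$ and $\eta>0$, and*
$$\|x_j-x_i\|\le K\big((j-i)/i\big)^c\qquad(2\le i<j). \tag{2.4}$$
*Then $J(\varepsilon,x)$ is bounded in terms of $\varepsilon,\nu,K,K_0,c$.*

*Proof.* Choose $L\ge1$ with $K(L^{\nu-1}+L^{-1})\le\varepsilon^2/8$. Let $\|x_j-x_i\|\ge\varepsilon$, where $2L\le i<j$. Put $m=\lfloor i/L\rfloor$, $\eta=1/(Lj)$ and $\eta'=K_0/m$. One of $x_i,x_j$ is at distance at least $\varepsilon/2$ from $y(\eta)$. Hence (2.3) gives
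$$\|y(\eta)-y(\eta')\|\ge\varepsilon^2/(8K).$$
The intervals $[\eta,\eta']$ belonging to two pairs $(i,j)$ and $(i',j')$ do not overlap if $i'\ge2K_0L^2j$.

By (2.4), every $\varepsilon$-fluctuation with $i\ge2$ satisfies $j\ge(1+(\varepsilon/K)^{1/c})i$. Thus there is $\ell$, depending only on the stated constants, such that discarding the first $\ell$ pairs and keeping every $\ell$th remaining pair ensures both $i\ge2L$ and non-overlap. Apply Lemma 2.1. $\square$

Our examples are built in planes. Let $E\subset H_2$ be a plane on which $A^*$ is injective, with singular values $0<s_1\le s_2$. Put $G=A^*E$ and $A_0=P_EA|_G$, so that $A_0^*=A^*|_E$. Given data on $G$ and $E$, extend $U$ and $T$ by the identity on the orthogonal complements, and replace $f$ by $fP_G$. If $x_1\in G$, then (1.3) stays in $G$ and coincides with the planar scheme for $A_0$.

**Lemma 2.3.** *Let $Y\subset H_2$ be a subspace with $\dim A^*Y\ge2$. If $\|A^*e\|$ is not constant on the unit sphere of $Y$, then $Y$ contains such a plane with $s_1<s_2$. If its infimum on that sphere is zero, then $s_1/s_2$ can be made arbitrarily small.*

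*Proof.* Fix $p,p'\in Y$ with independent images under $A^*$. For any $e,e'\in Y$, the Gram determinant of $A^*(e+tp)$ and $A^*(e'+tp')$ is a nonzero polynomial in $t$. Hence pairs with independent images are dense. Choose such a pair of unit vectors with $\|A^*e\|$ near the infimum and $\|A^*e'\|$ near the supremum. Their span satisfies $s_1\le\|A^*e\|$ and $s_2\ge\|A^*e'\|$. $\square$

## 3. Main Results

We work under the following conditions.

(A1) The operator $A$ has rank at least two, $\nu\in(0,1)$ and $\theta\in(0,1/2]$.

(A2) We have $0<\lambda_-\le\lambda_n\le\lambda_+<1$, $\alpha_1\in(0,1]$, $\alpha_n\in(0,1)$ for $n\ge2$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$.

(A3) The mappings $U,T$ are nonexpansive, and $f$ is a $\nu$-contraction.

(A4) Some $x^*\in\Omega$ satisfies $\|x_1-x^*\|\le1$ and $\|f(x^*)-x^*\|\le1$.

The objects in (A1) and (A2) are fixed. We write $\mathcal X(A)$ for the family of all sequences (1.3) whose data $U,T,f,x_1$ satisfy (A3) and (A4). Condition (A4) only fixes the scale. Nonexpansive mappings with fixed points satisfy the demicontractivity and demiclosedness hypotheses of [6].

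Let $B$ be the closed ball of radius $R=1/(1-\nu)$ about $x^*$; then $f(B)\subset B$. Since $2\langle A^*r_n,x_n-x^*\rangle\ge\|r_n\|^2$, the step (1.2) is well defined and $\|w_n-x^*\|\le\|x_n-x^*\|$. Therefore $x_n,w_n,z_n\in B$. Below, $K$ and $c$ denote positive constants that depend only on the fixed objects and may change between lines.

For $y\in B$, define
$$\Gamma(y)=\sup_{x\in B}\max\big\{\|Ux-y\|^2-\|x-y\|^2,\ \|TAx-Ay\|^2-\|Ax-Ay\|^2\big\}.$$
This is a supremum of continuous affine functions of $y$, with $\Gamma\ge0$ and $\Gamma(x^*)=0$. Thus the sets $C(\eta)=\{y\in B:\Gamma(y)\le\eta\}$ define points $y(\eta)$ as in Section 2.

**Lemma 3.1.** *Assume (A1)–(A4), and let $A$ be onto. Put $\beta=1/2$; if $U,T$ are metric projections, one may take $\beta=1$. There is a constant $K_0\ge1$ with the following property. If $\bar\alpha_m:=\sup_{k\ge m}\alpha_k\le1/2$, $n\ge m$ and $\eta>0$, then*
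$$\|x_n-y(\eta)\|^2\le K\Big[e^{-(1-\nu)\sum_{k=m}^{n-1}\alpha_k}+\frac{\eta}{\min_{k\le n}\alpha_k}+\|y(\eta)-y(K_0\bar\alpha_m^\beta)\|\Big]. \tag{3.1}$$

*Proof.* Since $A$ is onto, $A^*$ is bounded below. Hence $c\le\rho_k\le K$ whenever $r_k\ne0$. For $y\in B$, the definition of $\Gamma$ gives
$$\begin{aligned}\|w_k-y\|^2&\le\|x_k-y\|^2-(1-\theta)\rho_k\|r_k\|^2+\rho_k\Gamma(y),\\ \|x_{k+1}-y\|^2&\le\|z_k-y\|^2-\lambda_k(1-\lambda_k)\|z_k-Uz_k\|^2+\Gamma(y).\end{aligned}$$
Set $e_k=\|r_k\|^2+\|z_k-Uz_k\|^2$. When $\alpha_k\le1/2$, these inequalities and (2.2) yield
$$\begin{aligned}\|x_{k+1}-y\|^2\le{}&(1-(1-\nu)\alpha_k)\|x_k-y\|^2\\&+2\alpha_k\langle f(y)-y,z_k-y\rangle-ce_k+K\Gamma(y).\end{aligned} \tag{3.2}$$

Let $D(y)=\|y-Uy\|+\|Ay-TAy\|$. The inequality $\|Ux-y\|\le\|x-y\|+\|Uy-y\|$ and its analogue for $T$ give $\Gamma(y)\le KD(y)$. For a projection $P$,
$$\|Px-y\|^2-\|x-y\|^2\le-\|x-Px\|^2+2\|x-Px\|\|y-Py\|\le\|y-Py\|^2,$$
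so $\Gamma(y)\le D(y)^2$ in the projection case. Moreover, $\|z_k-x_k\|\le K(\alpha_k+\|r_k\|)$, and $I-U$ and $I-T$ are Lipschitz. It follows that
$$\Gamma(x_k)+\Gamma(z_k)\le K(e_k+\alpha_k)^\beta. \tag{3.3}$$

Now take $y=y(\eta)$ and $k\ge m$. If $ce_k\ge8R^2\alpha_k$, the two middle terms on the right of (3.2) have nonpositive sum. Otherwise (3.3) gives $z_k\in C(K_0\bar\alpha_m^\beta)$ for a suitable $K_0$, and (2.1) applies. In either case,
$$\|x_{k+1}-y\|^2\le(1-(1-\nu)\alpha_k)\|x_k-y\|^2+K\alpha_k\|y-y(K_0\bar\alpha_m^\beta)\|+K\eta.$$
Iteration proves (3.1). $\square$

When $A$ is not onto, large steps can be forced at prescribed times. We use the interval covering argument familiar from one-dimensional dynamics [20].

**Lemma 3.2.** *Assume (A1) and (A2), and suppose that $A$ is not onto. There are integers $n_1<n_2<\cdots$ such that, for every $N$, some $x\in\mathcal X(A)$ satisfies*
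$$\|x_{n_k+1}-x_{n_k}\|\ge\theta/16\qquad(1\le k\le N).$$
*One can take $U=I$ and let $T$ be the projection onto a subspace of codimension two.*

*Proof.* Let $n_0\in\{1,2\}$ be the first index with $\alpha_{n_0}<1$. Choose $n_0<n_1<\cdots$ such that
$$\alpha_{n_k}\le\theta/8,\qquad\prod_{n_{k-1}<n<n_k}(1-\alpha_n)\le1/4\qquad(k\ge1).$$
Fix $N$ and put $\bar n=n_N$. Since $A^*$ is not bounded below, Lemma 2.3 provides a plane $E$ with $\delta=s_1/s_2$ as small as we wish. Take $U=I$ and $T=P_{E^\perp}$. Rescaling $A_0$ does not change this scheme, so assume $A_0=\operatorname{diag}(1,\delta)$.

Write $x_n=(\zeta_n,\xi_n)$, and let $s\ge0$ be a small parameter. If $n_0=1$, take $x_1=(s,1)$ and $f\equiv(0,1)$. If $n_0=2$, take $x_1=(0,-s/\nu)$ and $f(\zeta,\xi)=(\nu\max\{0,-\xi\},1)$. In both cases $x_{n_0}=(s,1)$, and for $n\ge n_0$,
$$\zeta_{n+1}=(1-\alpha_n)(1-\rho_n)\zeta_n,\qquad \xi_{n+1}=\alpha_n+(1-\alpha_n)(1-\delta^2\rho_n)\xi_n,$$
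where
$$\rho_n=\theta\,\frac{t_n^2+1}{t_n^2+\delta^2},\qquad t_n=\frac{|\zeta_n|}{\delta\xi_n}.$$
As $\delta^2\rho_n\le\theta$, we have $\alpha_n\le\xi_{n+1}\le1$. Thus each $t_n$ is continuous in $s$. Also, for some $a\in(0,1)$ independent of $s$ and $\delta$,
$$t_{n+1}\ge a\,t_n|1-\rho_n|\qquad(n_0\le n\le\bar n). \tag{3.4}$$
For $\delta^2<\theta$, put $t_*=\sqrt{(\theta-\delta^2)/(1-\theta)}\le1$. Then $\rho_n=1$ at $t_n=t_*$, and $\rho_n\le1$ for $t_n\ge t_*$.

Define $Y_n=2(3/a)^{\bar n-n}$ and
$$I_n=\begin{cases}[0,\delta],&n\in\{n_1,\dots,n_N\},\\ [t_*,Y_n],&\text{otherwise.}\end{cases}$$
If $t_n$ is the left endpoint of $I_n$, then $t_{n+1}=0$. If it is the right endpoint, then $t_{n+1}\ge Y_{n+1}$ for small $\delta$. This follows from (3.4), because $\rho_n\le5/8$ at $t_n=Y_n$, while $\rho_n\ge\theta/(2\delta^2)$ at $t_n=\delta$.

Suppose that $t_n$ maps a compact interval of parameters $s$ over $[0,Y_n]$. Some compact subinterval is mapped exactly onto $I_n$, and $t_{n+1}$ maps that subinterval over $[0,Y_{n+1}]$. Starting from $[0,\delta Y_{n_0}]$, we obtain $s$ with $t_n\in I_n$ for all $n_0\le n\le\bar n$.

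For this $s$ and $n_{k-1}<n<n_k$,
$$1-\xi_{n+1}\le(1-\alpha_n)(1-\xi_n)+\delta^2.$$
Hence $\xi_{n_k}\ge3/4-\bar n\delta^2\ge1/2$ for small $\delta$. Since $\delta^2\rho_{n_k}\ge\theta/2$,
$$\xi_{n_k}-\xi_{n_k+1}\ge\theta/4-\alpha_{n_k}\ge\theta/8.$$
Finally, replace $x_1$ by $x_1/2$ and $f$ by $f(2\,\cdot)/2$. This halves the iterates and ensures (A4) with $x^*=0$. $\square$

**Theorem 3.1.** *Under (A1) and (A2), the following are equivalent:*

*(i) $A$ is onto;*

*(ii) $\mathcal X(A)$ has bounded $\Psi$-fluctuations for some gap function $\Psi$;*

*(iii) $\mathcal X(A)$ is uniformly metastable.*

*Proof.* Assume (i). Choose integers $m(i)\le i$ such that $m(i)\to\infty$ and $\sum_{k=m(i)}^{i-1}\alpha_k\to\infty$. Put
$$\eta'(i)=K_0\bar\alpha_{m(i)}^{1/2},\qquad\eta(j)=j^{-1}\min_{k\le j}\alpha_k.$$
Then $\eta(j)\le\eta'(i)$ for $i<j$. Since $\eta'(i)\to0$, there is a gap function $\Psi$ with $\eta'(i)\le\eta(j)$ whenever $i\ge\Psi(j)$.

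Suppose that $\|x_j-x_i\|\ge\varepsilon$ and $i<j$. Apply (3.1) at $n=i$ and $n=j$, with $m=m(i)$ and $\eta=\eta(j)$. If $i\ge i_0(\varepsilon)$, where $i_0$ does not depend on the sequence, we obtain
$$\|y(\eta(j))-y(\eta'(i))\|\ge\varepsilon^2/(8K).$$
For pairs separated by $\Psi$, the intervals $[\eta(j),\eta'(i)]$ do not overlap. At most $i_0$ pairs start before $i_0$, so Lemma 2.1 gives (ii).

Remark 2.1 shows that (ii) implies (iii). If (i) fails, Lemma 3.2 contradicts (iii) for $\varepsilon=\theta/16$ and $\chi(n)=1+\min\{n_k:k\ge1,\ n_k\ge n\}$. $\square$

We next consider the parameters used in the experiments of [6]:

(A5) $\alpha_n=1/n$ and $\lambda_n=\lambda\in(0,1)$.

The following lemma serves as a comparison. We do not try to optimize its bound.

**Lemma 3.3.** *Assume (A1)–(A5), but replace (1.2) by a constant $\rho\in(0,\|A\|^{-2}]$. Then $J(\varepsilon,x)$ is bounded in terms of $\varepsilon$ and $\nu$ alone.*

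*Proof.* In this proof the constants depend only on $\nu$. The mappings $W=I-\rho A^*(I-T)A$ and $V=(1-\lambda)I+\lambda U$ are nonexpansive and fix $x^*$. For $W$, this uses the $\frac12$-inverse strong monotonicity of $I-T$. Put
$$S=WV,\qquad\tilde f=fV,\qquad S_n=\alpha_n\tilde f+(1-\alpha_n)S.$$
For $n\ge2$, the points $v_n=z_{n-1}$ satisfy $v_{n+1}=S_nv_n$ and $x_n=Vv_n$. It suffices to bound their fluctuations.

Fix $m\ge2$. Let $p_m\in B$ be the fixed point of $S_m$, and set $p_{n+1}=S_np_n$ for $n\ge m$. Each $S_n$ is a $(1-(1-\nu)/n)$-contraction, and
$$\|p_{n+2}-p_{n+1}\|\le\|p_{n+1}-p_n\|+2R(\alpha_n-\alpha_{n+1}).$$
Since $p_{m+1}=p_m$, it follows that
$$\|v_n-p_n\|\le2R(m/n)^{1-\nu},\quad\|p_{n+1}-p_n\|\le\frac{2R}m,\quad\|p_n-Sp_n\|\le\frac{4R}m. \tag{3.5}$$
For $2\le i<j\le2i$, the choice $m=\lceil\sqrt{i(j-i)}\rceil$ gives (2.4) for $\{v_n\}$, with $c=(1-\nu)/2$. For $j>2i$, it follows from boundedness.

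Now define $y(\eta)$ using $\tilde f$ and the closed convex sets
$$\tilde C(\eta)=\{y\in B:\|Sx-y\|^2\le\|x-y\|^2+\eta\text{ for all }x\in B\}.$$
By (3.5), all $p_n$ lie in $\tilde C(K_0/m)$ for a suitable $K_0\ge1$. Thus (2.1) and (2.2) give, for $y=y(\eta)$,
$$\|p_{n+1}-y\|^2\le(1-(1-\nu)\alpha_n)\|p_n-y\|^2+\eta+K\alpha_n\|y-y(K_0/m)\|.$$
Iterating and using (3.5), we obtain (2.3) for $\{v_n\}$. Lemma 2.2 completes the proof. $\square$

In the next construction, $U$ and $T$ rotate in opposite directions. The self-adaptive step makes their combined angular speed vanish only along one line. The contraction then holds the iterates on one half of that line until their distance from the solution has recovered.

**Lemma 3.4.** *Assume (A5), with $\nu,\theta$ as in (A1). On $\mathbb C=\mathbb R^2$, let $A_0(\xi+\mathrm i\zeta)=s_1\xi+\mathrm is_2\zeta$, where $0<s_1<s_2$. There are $\kappa>0$ and $\Lambda\in\mathbb N$ with the following property. For each small $\delta>0$, one can choose $0<\gamma=O(\delta)$, a unit vector $u_\delta$, and an affine $\nu$-contraction $f$ with $|f(0)|\le6/5$, such that the planar scheme with*
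$$Ty=\cos\delta\,e^{\mathrm i\delta}y,\qquad Ux=\cos\gamma\,e^{-\mathrm i\gamma}x$$
*behaves as follows. Fix $m$, let $\delta$ be sufficiently small, and start at time $m$ with $|x_m-u_\delta|\le4\kappa$. Then*

*(i) $|x_n|\ge3/4$ for $m\le n\le\delta^{-3/2}$;*

*(ii) whenever $\Lambda/\delta\le n\le\delta^{-3/2}/\Lambda$, some $j\in(n,\Lambda n]$ satisfies $|x_j-x_n|>1$.*

*Proof.* **Step 1: the data.** We have $I-T=-\mathrm i\sin\delta\,e^{\mathrm i\delta}$. If $x\ne0$ has argument $\varphi$, the first line of (1.3) therefore multiplies $x$ by
$$F_\delta(\varphi)=1+\theta\sin\delta\;e^{-\mathrm i\varphi}\frac{|v|^2A_0v}{|A_0v|^2},\qquad v=\mathrm ie^{\mathrm i\delta}A_0(e^{\mathrm i\varphi}).$$
This function is smooth in $(\delta,\varphi)$ and $\pi$-periodic in $\varphi$. Also $|F_\delta|\le1$, because $0$ is a solution. The identity $A_0(\mathrm iA_0x)=\mathrm is_1s_2x$ gives
$$F_\delta=1+\mathrm i\delta q+O(\delta^2),\qquad q(\varphi)=\theta\,\frac{s_1^2+(s_2^2-s_1^2)\sin^2\varphi}{s_1s_2}.$$
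By smoothness, $\delta^{-1}\arg F_\delta\to q$ in $C^2$. Thus $\arg F_\delta$ has a unique minimizer $\varphi_\delta$ modulo $\pi$, which is nondegenerate and can be chosen to tend to zero.

Let $V=1-\lambda+\lambda\cos\gamma\,e^{-\mathrm i\gamma}$. For small $\gamma>0$, we have $|V|<1$, $|V|=1-O(\gamma^2)$ and $\arg V=-\lambda\gamma+O(\gamma^2)$. Choose $\gamma=O(\delta)$ so that $\arg V=-\arg F_\delta(\varphi_\delta)$. Put $u_\delta=e^{\mathrm i\varphi_\delta}$ and rotate the coordinates of the domain so that $u_\delta=1$. In these coordinates, $M=VF_\delta$ and $h=\arg M$ satisfy
$$1-K\delta^2\le|M|\le1,\qquad K^{-1}\delta\sin^2\varphi\le h(\varphi)\le K\delta\sin^2\varphi. \tag{3.6}$$
Fix this $K\ge1$ for the rest of the proof, and set
$$\mu=\frac\nu2,\quad\sigma=\frac\mu{100},\quad L=\frac{1004K}{\sin^2(\sigma/2)},\quad\kappa=\min\Big\{\frac\sigma{10},\frac1{64KL}\Big\},\quad b=\mu-\kappa.$$
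Let
$$g(x)=1+\mathrm i\kappa+\mathrm i\mu(x-1)=1-\mathrm ib+\mathrm i\mu x,\qquad f=V^{-1}g.$$
For small $\delta$, this $f$ has the required properties. The scheme becomes
$$x_{n+1}=(1-1/n)M(\varphi_n)x_n+g(x_n)/n,\qquad x_n=d_ne^{\mathrm i\varphi_n}, \tag{3.7}$$
where $d_n=|x_n|$. In particular, $d_n\le3$ throughout.

**Step 2: the initial phase.** Suppose that $n\le L/\delta$ and $|x_n-1|\le4\kappa$. Then $|\sin\varphi_n|\le4\kappa$ and $d_n\le2$. For small $\delta$, (3.6) gives
$$|M(\varphi_n)x_n-x_n|\le2K\delta(\delta+16\kappa^2)\le\kappa/n.$$
Since $|g(x_n)-1|\le3\kappa$, we obtain $|x_{n+1}-1|\le4\kappa$. Hence this bound holds up to $n_*=\lfloor L/\delta\rfloor+1$. At that time $d_{n_*}\ge0.9$ and $|\varphi_{n_*}|\le\sigma$.

**Step 3: the radius stays large.** Let $n_*\le n\le\delta^{-3/2}$. As long as $d_n\ge1/2$, (3.7) gives
$$\log\frac{x_{n+1}}{x_n}=\mathrm ih(\varphi_n)+\frac1n\Big(\frac{1-\mathrm ib}{x_n}+\mathrm i\mu-1\Big)+O\Big(\delta^2+\frac\delta n+\frac1{n^2}\Big).$$
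Choose the real angles $\varphi_n$ according to this logarithm. Then
$$n\log\frac{d_{n+1}}{d_n}=\frac{\cos\varphi_n-b\sin\varphi_n}{d_n}-1+o(1), \tag{3.8}$$
$$n(\varphi_{n+1}-\varphi_n)=nh(\varphi_n)+\mu-\frac{\sin\varphi_n+b\cos\varphi_n}{d_n}+o(1). \tag{3.9}$$
Here $o(1)$ is uniform as $\delta\to0$. Single increments of $d_n$ and $\varphi_n$ are also $o(1)$. Reading angles modulo $2\pi$, we have three facts for small $\delta$.

(a) If $|\sin\varphi_n|\ge\sin(\sigma/2)$, the expression in (3.9) is at least $1000$, by the choice of $L$. If $|\varphi_n-\pi|\le\sigma$, it is at least $\mu$, because $-\sin\varphi_n-b\cos\varphi_n\ge0.9\mu$.

(b) The expression in (3.8) is always at least $-4$. It is positive if $|\varphi_n|\le\sigma$ and $d_n\le0.95$, since the numerator is then at least $0.99$. Hence $d_{n+1}\ge\min\{d_n,0.9\}$ whenever $|\varphi_n|\le\sigma$.

(c) If $-\sigma\le\varphi_n\le0<\varphi_{n+1}$, then $d_{n+1}\ge0.9$. Indeed, $d_n\le0.95$ would give $b\cos\varphi_n/d_n\ge1.04\mu$. By (3.9), this would imply
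$$\varphi_{n+1}-\varphi_n\le(K\delta+2/n)|\varphi_n|\le|\varphi_n|,$$
a contradiction.

By (a), the angle can leave $[-\sigma,\sigma]$ only through its upper endpoint. It then increases until it re-enters through the lower endpoint. In particular, it can enter $(0,\sigma]$ only from $[-\sigma,0]$. Step 2, (b) and (c) therefore give $d_n\ge0.9$ whenever $\varphi_n\in(0,\sigma]$, and also at the first point of each excursion from $[-\sigma,\sigma]$.

By (a), the sum of $1/n$ over the steps of an excursion is at most
$$\frac{2\sigma}\mu+\frac{2\pi}{1000}+o(1)\le0.03.$$
Thus $d_n\ge0.9e^{-0.12}>3/4$ up to and including re-entry, and (b) preserves this bound inside the sector. By induction, the condition $d_n\ge1/2$ never fails. This proves (i).

**Step 4: the angle keeps advancing.** Put $Z_n=\varphi_n+b\log d_n$. Adding $b$ times (3.8) to (3.9), we find
$$n(Z_{n+1}-Z_n)=nh(\varphi_n)+\kappa-\frac{(1+b^2)\sin\varphi_n}{d_n}+o(1).$$
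Let $\Lambda\ge\max\{L+1,4K/\kappa\}$. For $\Lambda/\delta\le n\le\delta^{-3/2}$, the right side is at least
$$\frac\Lambda K\sin^2\varphi_n-2|\sin\varphi_n|+\kappa+o(1)\ge\kappa-\frac K\Lambda+o(1)\ge\frac\kappa2.$$
For $n$ as in (ii), it follows that
$$\varphi_{\Lambda n}-\varphi_n\ge\frac\kappa2\log\Lambda-b\log4.$$
Enlarge $\Lambda$ so that this exceeds $\pi$. Some $j\in(n,\Lambda n]$ then satisfies $\varphi_j-\varphi_n=\pi+o(1)$. By (i), $|x_j-x_n|\ge3/2-o(1)>1$. $\square$

**Theorem 3.2.** *Assume (A1) and (A5).*

*(i) The family $\mathcal X(A)$ has bounded fluctuations if and only if $AA^*$ is a multiple of the identity.*

*(ii) If $AA^*$ is not such a multiple, then $\sup_{x\in\mathcal X(A)}J_\Psi(1/2,x)=\infty$ for every gap function with $\Psi(n)=n^{1+o(1)}$. This holds even with linear firmly nonexpansive $U,T$ and affine $f$.*

*(iii) If $A$ is onto, then $\mathcal X(A)$ has bounded $\Psi$-fluctuations for $\Psi(n)=n^{1+a}$, for every $a>0$.*

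*Proof.* For (ii), polarization shows that $\|A^*e\|$ is not constant on the unit sphere. Take a plane from Lemma 2.3, and use Lemma 3.4 with $m=1$ and $x_1=u_\delta$. The mappings are firmly nonexpansive because $\cos t\,e^{\mathrm it}=(1+e^{2\mathrm it})/2$.

Set $i_1=\lceil\Lambda/\delta\rceil$ and $i_{k+1}=\lceil\Psi(\Lambda i_k)\rceil$. Given $a>0$, for small $\delta$ we have $i_1\le\delta^{-1.1}$ and $i_{k+1}\le i_k^{1+a}$. Lemma 3.4(ii) applies whenever $i_k\le\delta^{-1.4}$. It supplies at least $\log(14/11)/\log(1+a)$ pairs separated by $\Psi$, each at distance greater than one. Halving the scale ensures (A4). Since $a$ is arbitrary, (ii) follows.

Part (ii) gives the necessity in (i). If $AA^*$ is a multiple of the identity, then $\rho_n=\theta/\|A\|^2$ whenever $r_n\ne0$. Lemma 3.3 gives the sufficiency.

For (iii), take $m(i)=\lceil\sqrt i\,\rceil$ in the proof of Theorem 3.1. Then $\eta'(i)\le K_0i^{-1/4}$ and $\eta(j)=j^{-2}$, so the gap function $K_0^4j^8$ works. Choose $\ell$ with $j^{(1+a)^\ell}\ge K_0^4j^8$ for all $j\ge2$. From pairs separated by $n^{1+a}$, keep every $\ell$th one. $\square$

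For many operators of infinite rank, the examples can be combined into one problem.

**Theorem 3.3.** *Assume (A1) and (A5), and suppose that $AA^*-aI$ has infinite rank for every real $a$. For every sequence of positive integers $\{N_k\}$, some $x\in\mathcal X(A)$ satisfies*
$$J(2^{-k},x)\ge N_k\qquad\text{for all }k\ge1.$$

*Proof.* **The planes.** Given $E_1,\dots,E_{k-1}$, let $Y$ be the orthogonal complement of $\sum_{l<k}(E_l+AA^*E_l)$. It has finite codimension, so $A^*Y$ is infinite-dimensional. If $\|A^*e\|^2$ had a constant value $a$ on its unit sphere, then $AA^*-aI$ would map $Y$ into $Y^\perp$ and have finite rank. Lemma 2.3 therefore gives $E_k\subset Y$ with distinct positive singular values. Denote the smaller one by $s^{(k)}$. The planes $E_k$ are mutually orthogonal, and so are the planes $G_k=A^*E_k$.

**The mappings.** On $G_k,E_k$, take the data $U_k,T_k,f_k$ of Lemma 3.4, with a parameter $\delta_k$ to be chosen and starting point $u_{\delta_k}$. Keep $T_k$ unchanged on $|y|\ge s^{(k)}/2$, and redefine it as the identity on
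$$|y|\le t,\qquad t=(1-\cos\delta_k)s^{(k)}/4.$$
This partial mapping is nonexpansive, since $|y|\cos\delta_k+t\le|y|-t$ on the outer region. By Kirszbraun's theorem, a nonexpansive mapping from a subset of a Hilbert space into that space has a nonexpansive extension to the whole space. Extend $T_k$ to $E_k$ in this way. Lemma 3.4 remains valid, by its part (i).

As $\delta_k\to0$, these extensions tend to the identity uniformly on bounded sets. Indeed, every subsequential limit given by the Arzelà–Ascoli theorem fixes the outer region and has a convex fixed point set.

Scale the $k$th problem by $2^{-k}$ and take the orthogonal sum. On the remaining complements use identity mappings, the zero contraction and the zero starting point. Conditions (A3) and (A4) hold with $x^*=0$. Let $\mathcal P_k$ be the problem built in this way from only the first $k$ planes.

There is an open disc $D_k\subset G_k$ about zero on which the $k$th component of $(I-T)Ax$ vanishes. Let $V_k$ be the multiplier from Lemma 3.4. Since $|V_k|<1$ and $\alpha_n\to0$, the $k$th component of the iterates cannot leave $D_k$ after some time that is independent of the other components.

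**Continuity.** The components interact only through
$$\Delta(r)=\theta\|r\|^2A^*r/\|A^*r\|^2,\qquad\Delta(0)=0.$$
For $r=\sum r^{(l)}$ with $r^{(l)}\in E_l$, put $\|r\|_*=\sum\|r^{(l)}\|/s^{(l)}$. Orthogonality gives $\|\Delta(r)\|\le\theta\|r\|_*$. Hence $\Delta$ is continuous with respect to $\|\cdot\|_*$, including at zero.

Let $\omega_l$ be the supremum of $\|P_{E_l}(I-T)Ax\|/s^{(l)}$ over $x\in B$. It tends to zero with $\delta_l$. For fixed first $k$ planar problems and a fixed time horizon, induction on $n$ shows that the first $k$ components of the iterates tend to those of $\mathcal P_k$ as $\sum_{l>k}\omega_l\to0$.

**Induction.** Set $m_0=1$. We choose $\delta_k$ and $m_k>m_{k-1}$ so that, in $\mathcal P_k$:

(a) the $k$th component has $N_k$ fluctuations of size greater than $2^{-k}$ before time $m_k$;

(b) for every $l\le k$, the $l$th component lies in $D_l$ at time $m_k$, and $D_l$ is invariant from that time on.

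These conditions persist under small changes of finitely many iterates. Thus they persist when $\sum_{l>k}\omega_l\le\varepsilon_k$, for some $\varepsilon_k>0$. At every later stage we require $\omega_l\le2^{-l}\min_{k<l}\varepsilon_k$.

Suppose that the first $k-1$ stages are complete, and let $\delta_k$ be small. In $\mathcal P_k$, the first $k-1$ components have zero $T$-residual from time $m_{k-1}$ on. From then on, the $k$th component follows its planar scheme.

As $\delta_k\to0$, its earlier steps tend, in unscaled coordinates, to those of $x\mapsto(1-\alpha_n)x+\alpha_ng(x)$ started at $1$. This iteration preserves $|x-1|\le2\kappa$. Hence Lemma 3.4 applies with $m=m_{k-1}$ and gives $N_k$ fluctuations when $\delta_k$ is small enough. The $k$th component then tends to zero, because each step multiplies its norm by at most $|V_k|$ and adds $O(1/n)$. A sufficiently large $m_k$ gives (a) and (b).

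In the full problem, (a) holds for every $k$. $\square$

For example, $N_k=2^{k^2}$ gives a trajectory with infinite $p$-variation for every finite $p$. When $\nu<1/\sqrt2$, it nevertheless converges strongly by [6].

**Remark 3.1.** Nonexpansiveness cannot be weakened to the hypotheses of [6] in the positive statements, for any $A$. Work in one coordinate, with $T=I$, $f\equiv1$ and $x_1=0$. Let $Ut=(1-\delta)t$ for $t<1/2$, and $Ut=0$ otherwise. Then $U$ is quasi-nonexpansive and $I-U$ is demiclosed at zero.

Choose $n_k$ as in the proof of Lemma 3.2. While $z_n<1/2$, we have $1-x_{n+1}\le(1-\alpha_n)(1-x_n)+\delta$. So if $n_k\delta<1/4$, some $n\in(n_{k-1},n_k]$ has $z_n\ge1/2$. At that index, $x_n-x_{n+1}\ge\lambda_-/2-\alpha_n$. Letting $\delta\to0$ rules out uniform metastability.

## 4. Applications

We specialize to the two problem classes considered in [6].

4.1. **The split feasibility problem.** Let $\mathcal X_P(A)\subset\mathcal X(A)$ consist of the sequences for which $U$ and $T$ are metric projections onto closed convex sets. Here the intermediate case disappears. The proof uses an earlier iterate as a comparison point, as in the last-iterate argument of Shamir and Zhang [21].

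**Theorem 4.1.** *Assume (A1) and (A2), with $\alpha_n=1/n$. The following are equivalent: $A$ is onto; $\mathcal X_P(A)$ has bounded fluctuations; $\mathcal X_P(A)$ is uniformly metastable.*

*Proof.* The examples in Lemma 3.2 use projections. By Remark 2.1, it remains to bound the fluctuations when $A$ is onto. Lemma 3.1, with $\beta=1$, gives (2.3). We verify (2.4).

Put $a_k=e_k+\alpha_k$. Sum (3.2) with $y=x_l$, and use $\Gamma(x_l)\le Ka_l$ from (3.3). For a constant $K_1\ge1$, we obtain
$$\|x_n-x_l\|^2+\sum_{k=l}^{n-1}a_k\le K_1(n-l)a_l\qquad(2\le l<n). \tag{4.1}$$
Fix $j\ge4$ and let $\Sigma_t=\sum_{k=j-t}^{j-1}a_k$ for $0\le t\le\lfloor j/2\rfloor$. Summing (3.2) with $y=x^*$ gives $\Sigma_{\lfloor j/2\rfloor}\le K$. For $t\ge1$, (4.1) gives $\Sigma_t\le K_1t(\Sigma_t-\Sigma_{t-1})$. Therefore
$$\Sigma_{t-1}\le\Big(1-\frac1{K_1t}\Big)\Sigma_t,\qquad\text{and hence}\qquad\Sigma_t\le K(t/j)^{1/K_1}.$$

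Let $i=j-t$ with $1\le t\le j/4$. Some $l\in[j-2t,i-1]$ satisfies $ta_l\le\Sigma_{2t}$. Applying (4.1) at $n=i$ and $n=j$ yields
$$\|x_j-x_i\|^2\le8K_1\Sigma_{2t}\le K(t/j)^{1/K_1}.$$
For $t>j/4$, boundedness suffices. Thus (2.4) holds, and Lemma 2.2 applies. $\square$

4.2. **The split variational inequality problem.** In this application,
$$U=P_C(I-th_1),\qquad T=P_Q(I-th_2),$$
where $C,Q$ are closed convex sets, $h_i$ is $\beta_i$-inverse strongly monotone, and $0<t<2\min\{\beta_1,\beta_2\}$.

**Theorem 4.2.** *Under their respective assumptions, Theorems 3.1 and 3.2 remain true when $\mathcal X(A)$ is restricted to mappings of this form.*

*Proof.* These mappings are nonexpansive, so the positive statements apply. The counterexamples in both theorems use firmly nonexpansive $U,T$. They have the required form with $C=H_1$, $Q=H_2$, $h_1=I-U$, $h_2=I-T$ and $t=\beta_1=\beta_2=1$. $\square$

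## 5. Examples

Assume (A5) throughout this section.

**Example 5.1.** Let $A=\operatorname{diag}(1,1+t)$ on $\mathbb R^2$. The family $\mathcal X(A)$ has bounded fluctuations for $t=0$. For every $t>0$, however small, the number of fluctuations of size $1/2$ is unbounded.

**Example 5.2.** The right shift on $\ell_2$, used in [6, Example 5.2], is an isometry but is not onto. For this operator, even $\mathcal X_P(A)$ is not uniformly metastable. The left shift satisfies $AA^*=I$, so its whole family $\mathcal X(A)$ has bounded fluctuations.

**Example 5.3.** Let $A$ be a $k\times N$ matrix, $2\le k\le N$, with independent entries uniformly distributed in $[0,1]$; compare [6, Example 5.3]. Almost surely, $A$ is onto and $AA^*$ has positive off-diagonal entries. Then $\mathcal X_P(A)$ has bounded fluctuations, whereas $\mathcal X(A)$ is uniformly metastable with unbounded fluctuations.

**Example 5.4.** A compact operator of infinite rank is not onto and satisfies the hypothesis of Theorem 3.3. It admits no uniform rate of metastability, and any prescribed fluctuation bound is exceeded by a single problem.

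## 6. The Conclusion

For nonexpansive mappings and operators of rank at least two, the convergence of (1.3) is uniformly metastable exactly when $A$ is onto. With $\alpha_n=1/n$ and constant relaxation, a uniform fluctuation bound exists exactly when the step size (1.2) reduces to a constant. For the other onto operators, separating fluctuations by $n^{1+a}$ restores a bound, while separation by $n^{1+o(1)}$ does not.

We have not classified operators of rank one. Nor have we determined whether Theorem 3.2 holds for constant contractions or for general sequences $\{\alpha_n\}$.
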